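\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,xspace,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\prb}{\textsc{$r$CUMAPF}\xspace}
\newcommand{\lab}{\textsc{$r$CMAPF}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\PP}{\ensuremath{\mathsf{P}}\xspace}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Q}{\mathcal{Q}}

\title{Every Proximity Range Below the Diameter Makes\\ Makespan-optimal Unlabeled Multi-agent Pathfinding Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb), interchangeable agents move on a graph $G=(V,E)$ and must remain connected through hops of length at most $r$.
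Minimizing the makespan takes polynomial time once $r$ reaches the diameter $D(G)$.
Suzuki and Okumura proved \NP-hardness for $r=O(|V|^{1-\varepsilon})$ and for $r=O(D(G)/\log D(G))$, and left larger ranges open.
We close both gaps.
When the makespan bound is part of the input, the problem is \NP-complete even for $r=D(G)-1\ge |V|-|V|^{\varepsilon}$, for every fixed $0<\varepsilon\le 1$, on grid graphs with obstacles that have maximum degree $3$ and treewidth at most $3$.
For makespan $2$, it is \NP-complete on graphs of diameter $D$ for every fixed pair $1\le r<D$, and on graphs of maximum degree $3$ with $r=D(G)-1$.
We also give two exact algorithms.
They show that, unless all of \NP can be solved in time $2^{N^{o(1)}}$, hardness extends neither to $r=|V|-|V|^{o(1)}$ nor, for constant makespan, to $r=|V|^{1-o(1)}$.
\end{abstract}

\section{Introduction}

\emph{Multi-Agent Pathfinding} (MAPF) asks how to route a team of agents through a graph $G=(V,E)$ without collisions \citep{Stern19}.
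A standard measure of a plan is its \emph{makespan}, the number of time steps it takes.
Minimizing the makespan is \NP-hard when each agent has its own target \citep{Yu13hard}.
In the \emph{unlabeled} setting, where any agent may take any target, it reduces to network flow \citep{Yu13flow}.

A team that relies on short-range communication must also stay together.
This is modeled by a \emph{proximity range} $r$: two agents can communicate when their distance in $G$ is at most $r$, and the resulting network must be connected at every step.
The unlabeled problem with this requirement is \textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb).
Section~\ref{sec:prelim} defines it formally.

If $r$ is at least the diameter $D(G)$, the requirement is void and the flow algorithm applies.
At the other extreme, \citet{Fekete23} prove that makespan $2$ is \NP-complete to decide for $r=1$.
\citet{SO26} extend this hardness to $2\le r=O(|V|^{1-\varepsilon})$ on graphs of maximum degree $3$.
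Their instances satisfy $r=O(D(G)/\log D(G))$.
They leave open the ranges above this bound, such as $D(G)/\log\log D(G)$ and $D(G)/2$, and point to the remaining gap in terms of $|V|$.
They also ask for a subexponential-time algorithm depending on $\varepsilon$.
The underlying question is this: \emph{how large must the proximity range be before \prb stops being hard?}

\subsection*{Our Contribution}

We answer this question in terms of both $D(G)$ and $|V|$.
Our main theorem shows that hardness survives even when the range spans almost the whole graph.
A \emph{grid graph} is a finite induced subgraph of the square grid, that is, a grid map with obstacles.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\le 1$.
Given an instance of \prb and a bound $\tau$, it is \NP-complete to decide whether there is a valid plan of makespan at most $\tau$, even if
\[
r=D(G)-1\ \ge\ |V|-|V|^{\varepsilon}
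\]
and $G$ is a grid graph of maximum degree $3$ and treewidth at most $3$.
\end{theorem}

The makespan in Theorem~\ref{thm:main} grows with the instance.
Our second theorem keeps the makespan at $2$, as in the earlier results, and still reaches every range below the diameter.

\begin{theorem}\label{thm:two}
It is \NP-complete to decide whether an instance of \prb has a valid plan of makespan at most $2$, under each of the following restrictions.
\begin{enumerate}[label=(\alph*)]
\item The range is $r$ and the diameter is exactly $D$, for any fixed integers $1\le r<D$.
\item $G$ has maximum degree $3$, $r=f(D(G))$, and $D(G)>|V|^{1-\varepsilon}$.
Here $0<\varepsilon\le 1$ is fixed, and $f$ is any fixed polynomial-time computable integer function with $2\le f(D)<D$ for all large $D$.
\end{enumerate}
\end{theorem}

Together with the flow algorithm, part (a) is a dichotomy: assuming $\PP\ne\NP$, the problem with fixed $r$ and $D$ is solvable in polynomial time exactly when $r\ge D$.
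Part (b) covers the ranges $\lfloor D/\log\log D\rfloor$, $\lfloor D/2\rfloor$ and $D-1$.
Its proof uses the construction of \citet{SO26} when $r\le 43$ and a new one otherwise.

Finally, we give algorithms that complement these results.

\begin{theorem}\label{thm:alg}
The following hold for \prb on arbitrary connected graphs.
\begin{enumerate}[label=(\alph*)]
\item Given $\tau\ge 1$, one can find a valid plan of makespan at most $\tau$, or report that none exists, in time $|V|^{O(\tau|V|/r)}$.
\item One can find a valid plan of minimum makespan, or report that none exists, in time $|V|^{O(|V|-r+1)}$.
\end{enumerate}
\end{theorem}

For constant $\tau$ and $r=\Omega(|V|^{1-\varepsilon})$, part (a) runs in time $2^{O(|V|^{\varepsilon}\log|V|)}$.
This supplies the requested subexponential algorithm in the bounded-makespan case.
It also shows that, unless $\PP=\NP$, the makespan in Theorem~\ref{thm:main} cannot be a constant when $\varepsilon<1$.
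Part (b) shows that $|V|^\varepsilon$ in Theorem~\ref{thm:main} cannot be lowered to $|V|^{o(1)}$, unless all of \NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Makespan & Known \NP-hard range & New \NP-hard range & Algorithm\\
\midrule
$2$ & $O(D/\log D)$ & every $r<D$ & polynomial for $r\ge D$ (known)\\
$2$ & $O(|V|^{1-\varepsilon})$ & $r=D-1\ge\lfloor |V|^{1-\varepsilon}\rfloor$ & $|V|^{O(|V|/r)}$ (new)\\
in the input & $O(|V|^{1-\varepsilon})$ & $r=D-1\ge |V|-|V|^{\varepsilon}$ & $|V|^{O(|V|-r+1)}$ (new)\\
\bottomrule
\end{tabular}
\caption{Complexity of \prb, with $D=D(G)$. The known hardness results are due to \citet{SO26}, and the known algorithm to \citet{Yu13flow}.}
\label{tab:summary}
\end{table}

\paragraph{Open problems and future work.}
We do not know whether Theorem~\ref{thm:main} holds for treewidth $2$, or whether makespan $2$ is hard on planar graphs with $r=D(G)-1$.
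It would also be interesting to improve Theorem~\ref{thm:alg}(a) to $2^{O(|V|/r)}|V|^{O(1)}$ for constant makespan.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:main}, \ref{sec:two} and~\ref{sec:alg} prove the three theorems in order, and Section~\ref{sec:conseq} draws their consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are finite, simple and undirected, and the input graph $G=(V,E)$ is connected.
We write $\dist_G$, or just $\dist$, for its shortest-path distance, $N_G[v]$ for the closed neighborhood of $v$, and $G[X]$ for the subgraph induced by $X$.
The graph $G^r$ has vertex set $V$ and joins distinct vertices at distance at most $r$.
We put $[i,j]=\{i,i+1,\dots,j\}$.
Logarithms have base $2$.

We control diameters by \emph{padding}, which means attaching a pendant path at a chosen vertex.
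Padding preserves distances between old vertices.
Each new vertex raises the diameter by zero or one, and a path of length $D$ makes it at least $D$.
Hence, for every $D\ge D(G)$, a pendant path of some length at most $D$ makes the diameter exactly $D$.

\subsection{Problem Definition}

\paragraph{Proximity constraint.}
A \emph{configuration} is the set $\Q\subseteq V$ of vertices occupied by the agents.
It is \emph{$r$-connected} if $G^r[\Q]$ is connected.

\paragraph{Problem formulation.}
An instance consists of $G$, an integer $1\le r\le |V|$, and two configurations $S,T$ of equal size.
A \emph{plan} of \emph{makespan} $\tau$ moves the agents through configurations $S=\Q_0,\Q_1,\dots,\Q_\tau=T$.
It is \emph{valid} if:
\begin{enumerate}
\item in each step, every agent waits or moves to a neighbor;
\item no two agents occupy the same vertex at the same time;
\item no two agents exchange their positions in one step;
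\item every $\Q_\theta$ is $r$-connected.
\end{enumerate}
The labeled problem \lab also prescribes the target of each agent.
In the decision versions, the makespan bound is written in unary.
They belong to \NP because a plan is a certificate, so we only need to prove hardness.

For unlabeled agents, condition 3 does not restrict the sequence of configurations: two agents that would swap can wait instead and exchange their remaining routes.
Without condition 4, a plan of minimum makespan can be computed in polynomial time \citep{Yu13flow}.

\paragraph{Formulas.}
Both reductions start from a CNF formula $\phi$ with variables $x_1,\dots,x_n$ and clauses $c_1,\dots,c_m$, in which each clause has exactly three literals and each literal occurs exactly twice.
Satisfiability of such formulas is \NP-complete \citep{Berman03,Darmann21}.
Note that $m=4n/3$.
By taking disjoint copies of $\phi$, we may assume that $n$ exceeds any given constant.

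\section{Related Work}\label{sec:related}

The closest work is that of \citet{SO26}, described above, whose formulation we follow.
For $r=1$, \citet{Fekete23} give hardness and constant-stretch schedules for configurations of sufficient scale on empty grids, and \citet{SO26icaps} give a suboptimal algorithm.
For labeled agents, \citet{Fekete24} study the stretch of connected plans, and \citet{Fioravantes26} study parameterized complexity.
\citet{Tateo18} and \citet{Charrier19} consider models in which movement edges and communication edges are specified separately.
In \prb, one metric determines both.

Several of our ingredients come from earlier work.
Encoding a truth value as the choice between two routes of equal length is standard in MAPF reductions; see \citet{Yu13hard}.
In Section~\ref{sec:two}, a clause is an agent that becomes isolated at time $1$ unless a true literal reaches it, an idea we take from \citet{SO26}.
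The algorithm of Theorem~\ref{thm:alg}(a) combines the time-expanded network of \citet{Yu13flow} with the connected dominating sets of \citet{Duchet82}.

The reduction for Theorem~\ref{thm:main} works differently from that of \citet{SO26}.
Theirs spends paths of length $\Theta(r)$ on every clause, which forces $|V|=\Theta(rn)$.
Ours has a single long path, and tests the clauses across that path at different times.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We place one agent for each variable at one end of a long path, and a \emph{sentinel} agent at the other end.
Each variable agent follows one of two tracks, corresponding to its two literals.
For every clause there is one time step at which the sentinel can reach only those agents whose tracks represent literals of that clause.

\subsection{Construction}

Add a dummy variable $x_0$ that occurs in no clause; its agent will be the sentinel.
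Put
\[
k=3m+2,\qquad \tau=4k,\qquad \eta=\tau+10 .
\]

\paragraph{Variable gadget (Figure~\ref{fig:gadget}).}
For a literal $y$, let
\[
A(y)=\{1,4,7,\dots,3m+1\}\cup\{3j-1,\,3j\mid y\in c_j\}\ \subseteq\ [1,k-1].
\]
The \emph{half gadget} of $y$ consists of the following paths in the square grid.
\begin{enumerate}
\item The \emph{track} $(v_0,\dots,v_{2k})$ is the staircase with $v_0=(1,1)$, $v_{2k}=(k+1,k+1)$, and
\[
v_{2a-1}=(a,a+1)\quad(a\in[1,k]),\qquad v_{2a}=(a,a+2)\quad(a\in[1,k-1]).
\]
\item The \emph{frame} goes up from $(0,0)$ to $(0,k+2)$, and then right to $(k-1,k+2)$.
\item For each $a\in A(y)$, a vertical \emph{spoke} of length $k-a$ goes from the frame vertex $(a,k+2)$ down to its \emph{foot} $v_{2a}$.
\end{enumerate}
For $i\in[0,n]$, let $\Gamma'_i$ be the union of the half gadget of $x_i$ and the mirror image, in the main diagonal, of the half gadget of $\neg x_i$.
The two halves share only the \emph{root} $o_i=(0,0)$, the start $s_i=(1,1)$, and the target $t_i=(k+1,k+1)$.
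The gadget $\Gamma_i$ is obtained from $\Gamma'_i$ by doubling all coordinates and subdividing each edge at its midpoint.
Its tracks have length $\tau$, and we number their vertices by \emph{positions} $0,\dots,\tau$, starting at $s_i$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.5]
\draw[gray!25,very thin] (0,0) grid (10,10);
\draw[thick] (7,10)--(0,10)--(0,0)--(10,0)--(10,7);
\foreach \a in {1,2,3,4,7} {\draw[thick] (\a,10)--(\a,\a+2); \fill (\a,\a+2) circle (0.13);}
\foreach \a in {1,4,5,6,7} {\draw[thick] (10,\a)--(\a+2,\a); \fill (\a+2,\a) circle (0.13);}
\draw[very thick,blue] (1,1)--(1,2) \foreach \a in {1,...,7} {--(\a,\a+2)--(\a+1,\a+2)} --(9,9);
\draw[very thick,red] (1,1)--(2,1) \foreach \a in {1,...,7} {--(\a+2,\a)--(\a+2,\a+1)} --(9,9);
\draw[thick,fill=white] (6,7) circle (0.22);
\draw[thick,fill=white] (4,3) circle (0.22);
\fill (0,0) circle (0.16); \fill (1,1) circle (0.16); \fill (9,9) circle (0.16);
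\node[left] at (0,0) {$o_i$};
\node at (0.5,0.55) {$s_i$};
\node[above right] at (9,9) {$t_i$};
\end{tikzpicture}
\caption{The graph $\Gamma'_i$, drawn for two clauses with $x_i\in c_1$ and $\neg x_i\in c_2$. The upper track (blue) represents $x_i$ and the lower track (red) represents $\neg x_i$. The hollow vertices are those farthest from $o_i$.}
\label{fig:gadget}
\end{figure}

We call a vertex \emph{remote} if, for some $j\in[1,m]$, it lies at position $12j-2$ on the track of a literal that is not in $c_j$.

\begin{claim}\label{cl:gadget}
The gadget $\Gamma_i$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is a grid graph in $[0,2k+4]^2$ of maximum degree $3$ and treewidth at most $3$, and $o_i$ has degree $2$.
\item We have $\dist(s_i,t_i)=\tau$, and the two tracks are the only shortest $s_i$--$t_i$ paths.
\item Every vertex is within distance $\eta$ of $o_i$, with equality exactly for the remote vertices. Moreover, $\dist(o_i,s_i)=\eta-2$.
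\end{enumerate}
\end{claim}

\begin{proof}
(i) Doubling a subgraph of the grid and adding the midpoints of its edges always gives an induced subgraph of the grid.
The degree bounds follow from the description.
In $\Gamma'_i-t_i$, the two frames form one path and the two tracks form another, and the spokes meet these paths in the same order.
Thus $\Gamma'_i-t_i$ is a subdivided ladder with two pendant paths, which has treewidth $2$.
Restoring $t_i$ adds at most one to the treewidth, and subdividing edges keeps it at most $3$.

(ii) In $\Gamma'_i$, the $L_1$-distance between $s_i$ and $t_i$ is $2k$, which is the length of a track.
Any path of this length moves only up and right, so it stays in $[1,k+1]^2$ and avoids the frames.
It therefore uses no spoke and is a track.
Subdivision doubles all these lengths.

(iii) In $\Gamma'_i$, the frames and spokes form a tree rooted at $o_i$ whose leaves are the feet.
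The foot $v_{2a}$ has depth $(k+2)+a+(k-a)=2k+2$, independently of $a$.
The tracks form a cycle that meets this tree only in the feet.
Hence a track vertex $v$ has distance $2k+2+\delta(v)$ from $o_i$, where $\delta(v)$ is the distance along the cycle to the nearest foot.
All other vertices are closer to $o_i$ than the feet are.

Every track has the feet $v_2,v_8,\dots,v_{6m+2}=v_{2k-2}$.
Thus $\delta(s_i)=2$, and $\delta\le 2$ everywhere except possibly at the vertices $v_{6j-1}$, which lie midway between two of these feet.
On the track of $y$, we have $\delta(v_{6j-1})=3$ if $y\notin c_j$.
If $y\in c_j$, then $v_{6j-2}$ is also a foot, and $\delta(v_{6j-1})=1$.

Passing to $\Gamma_i$ doubles these distances.
A vertex with $\delta=3$ moves to position $12j-2$ and has distance $2(2k+5)=\eta$ from $o_i$, while $s_i$ has distance $\eta-2$.
Finally, every edge of $\Gamma'_i$ has an end within distance $2k+4$ of $o_i$, so every midpoint is within distance $\eta-1$.
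\end{proof}

\paragraph{The whole graph.}
Put $b=2k+6$ and $R=(n+1)b+\eta$, so that $R=O(n^2)$.
Let $r$ be any integer with $r\ge 2R$, and put
\[
L=r+1-R-\eta\ >\ (n+1)b .
\]
The graph $G$ consists of three kinds of pieces.
\begin{enumerate}
\item A horizontal \emph{backbone} runs from $(-L,0)$ to $(nb,0)$.
\item For $i\in[1,n]$, the gadget $\Gamma_i$ is translated so that $o_i=(ib,(n+1-i)b)$. A vertical \emph{stem} joins $o_i$ to $(ib,0)$.
\item The gadget $\Gamma_0$ is rotated by $180^\circ$ and translated so that $o_0=(-L,0)$.
\end{enumerate}
We set $S=\{s_0,\dots,s_n\}$ and $T=\{t_0,\dots,t_n\}$.

\begin{claim}\label{cl:graph}
The graph $G$ is a grid graph of maximum degree $3$ and treewidth at most $3$, and $|V|\le r+O(n^3)$.
Two vertices are at distance greater than $r$ if and only if one is a remote vertex of $\Gamma_0$ and the other is a remote vertex of some $\Gamma_i$ with $i\ge 1$.
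Moreover, $D(G)=r+1$.
\end{claim}

\begin{proof}
For $i\ge 1$, the gadget $\Gamma_i$ and its stem lie in the columns $[ib,(i+1)b-2]$, and $\Gamma_i$ lies at height at least $b$.
The gadget $\Gamma_0$ lies in the columns up to $-L$.
So the placement creates no unintended adjacencies, and $G$ is a grid graph of maximum degree $3$.
Every edge outside the gadgets is a bridge, so the treewidth is at most $3$.
The gadgets contain $O(nk^2)$ vertices, the stems $O(n^2k)$, and the backbone $L+nb+1$.
This gives the bound on $|V|$.

Let $z=(0,0)$.
Call a vertex \emph{left} if its first coordinate is negative, and \emph{right} otherwise.
For every $i\ge 1$, we have $\dist(z,o_i)=ib+(n+1-i)b=(n+1)b$.
By Claim~\ref{cl:gadget}(iii), every right vertex is within distance $R$ of $z$, and every left vertex is within distance $L+\eta$ of $z$.
In both cases, equality holds exactly for the remote vertices.

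Two right vertices are thus within distance $2R\le r$.
Two left vertices are within distance $\max\{2\eta,L+\eta\}\le r$.
Every path from a left vertex to a right vertex passes through $z$.
Their distance is therefore at most $L+\eta+R=r+1$, with equality exactly when both are remote.
Remote vertices exist on both sides, since $c_1$ does not contain every literal.
\end{proof}

Choose $r=n^{\lceil 4/\varepsilon\rceil}$.
For large $n$, we have $r\ge 2R$ and $|V|-r\le n^4\le |V|^{\varepsilon}$.
The instance is built in polynomial time and satisfies all the restrictions in Theorem~\ref{thm:main}.

\subsection{Correctness}

Given a truth assignment to $x_0,\dots,x_n$, its \emph{track plan} moves the agent at $s_i$, without waiting, along the track of the true literal of $x_i$.
This plan has makespan $\tau$.
It has no collisions, because the agents stay in different gadgets.

\begin{proposition}\label{prop:track}
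A track plan is valid if and only if its assignment satisfies $\phi$.
\end{proposition}

\begin{proof}
By Claim~\ref{cl:graph}, the agents in $\Gamma_1,\dots,\Gamma_n$ are always pairwise within distance $r$.
So $\Q_\theta$ fails to be $r$-connected exactly when the sentinel is farther than $r$ from all of them.
By the same claim, this happens exactly when all $n+1$ agents are on remote vertices.
At time $\theta$, each agent is at position $\theta$ of its track.
All of them are therefore remote if and only if $\theta=12j-2$ for some $j\in[1,m]$ such that $c_j$ contains no true literal.
\end{proof}

\paragraph{If direction.}
Suppose that $\phi$ is satisfiable.
Extend a satisfying assignment to $x_0$ arbitrarily.
By Proposition~\ref{prop:track}, its track plan is a valid plan of makespan $\tau$.

\paragraph{Only if direction.}
Consider a valid plan of makespan at most $\tau$.
Since $\dist(s_i,o_i)=\eta-2>\tau$, the agent starting at $s_i$ cannot leave $\Gamma_i$, and so it ends at $t_i$.
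By Claim~\ref{cl:gadget}(ii), it follows one of the two tracks without waiting.
The plan is thus a track plan, and Proposition~\ref{prop:track} shows that $\phi$ is satisfiable.
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

We first specify the desired moves and the desired communication separately.
We then realize the communication as the relation $\dist\le r$ in a graph of prescribed diameter.

\subsection{Construction}

\paragraph{Moves.}
The \emph{movement graph} $H$ is the disjoint union of a $4$-cycle $(s_i,q_i,t_i,\bar q_i)$ for each variable $x_i$ and a path $(s_{n+j},p_j,t_{n+j})$ for each clause $c_j$.
The vertices $q_i$ and $\bar q_i$ represent $x_i$ and $\neg x_i$.
We call the vertices of $H$ \emph{terminals}, and write $X=V(H)$; thus $|X|=4n+3m=8n$.
The terminals form three \emph{layers}:
\[
S=\{s_1,\dots,s_{n+m}\},\qquad T=\{t_1,\dots,t_{n+m}\},\qquad M=X\setminus(S\cup T).
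\]

\paragraph{Links.}
The following pairs of terminals are \emph{linked}:
\begin{enumerate}
\item $s_a$ with $s_{a+1}$, and $t_a$ with $t_{a+1}$, for $a\in[1,n+m-1]$;
\item each of $q_i,\bar q_i$ with each of $q_{i+1},\bar q_{i+1}$, for $i\in[1,n-1]$;
\item $p_j$ with the vertices representing the literals of $c_j$, for $j\in[1,m]$.
\end{enumerate}
Every link stays within one layer, and every terminal belongs to between one and six links.

\paragraph{Wirings.}
An \emph{$r$-wiring} is a connected graph $W$ with $X\subseteq V(W)$ that satisfies two conditions.
\begin{enumerate}[label=(W\arabic*)]
\item For distinct $u,v\in X$, we have $\dist_W(u,v)=r$ if they are linked, and $\dist_W(u,v)>r$ otherwise.
\item If $r=1$, then at most one non-terminal has neighbors in both $S$ and $T$, and such a vertex has no neighbor in $M$.
\end{enumerate}
The instance associated with $W$ is $G=W\cup H$, with range $r$ and configurations $S$ and $T$.
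Padding an $r$-wiring at a non-terminal gives another $r$-wiring.

\begin{proposition}\label{prop:general}
For every $r\ge 1$, there is an $r$-wiring of diameter at most $r+1$ with $O(nr)$ vertices.
\end{proposition}

\begin{proof}
For $r=1$, make every link an edge.
Add a triangle $z_1z_2z_3$, and join $z_1$ to $S\cup M$, $z_2$ to $M\cup T$, and $z_3$ to $S\cup T$.
Conditions (W1) and (W2) hold, with $z_3$ as the vertex in (W2).
Any two terminals have a common neighbor in the triangle, so the diameter is at most $2$.

For $r\ge 2$, let $\ell=\lfloor (r-1)/2\rfloor$.
Attach to each terminal $u$ a path of length $\ell$, and call its other end $u'$; if $\ell=0$, then $u'=u$.

If $r=2\ell+1$, add the edge $u'v'$ for every link $uv$, and add a vertex $z$ adjacent to every $u'$.
Then $\dist(u',v')$ is $1$ for linked pairs and $2$ for the others, which gives (W1).
Every vertex is within distance $\ell+1$ of $z$, so the diameter is at most $2\ell+2=r+1$.

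If $r=2\ell+2$, add a vertex adjacent to $u'$ and $v'$ for every link $uv$, and make these new vertices a clique.
Then $\dist(u',v')$ is $2$ for linked pairs and $3$ for the others, which gives (W1).
Every vertex is within distance $\ell+1$ of the clique, so the diameter is at most $2\ell+3=r+1$.
\end{proof}

For bounded degree, we replace the high-degree vertices by a core in which all entry points are equidistant.

\begin{proposition}\label{prop:cubic}
Let $44\le r<D$ and $D\ge 4\log n+44$.
There is an $r$-wiring of diameter at most $D$ and maximum degree $3$, with $O(nD+n^2)$ vertices, in which every terminal has degree $1$.
\end{proposition}

\begin{proof}
Let $h=\lceil\log|X|\rceil$, and choose $\lambda\in\{2h+1,2h+2\}$ with the parity of $D$.
Put $\ell=(D-\lambda)/2$ and $\alpha=\lceil r/4\rceil$.
Since $\lambda\le 2\log n+10$, we have $D\ge 2\lambda+24$, and hence
\[
\ell\ \ge\ D/4+6\ >\ \max\{\alpha+5,\ h+1\}.
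\]
The wiring has three parts.
\begin{enumerate}
\item \textbf{Core.} For each terminal $u$, take a complete binary tree of depth $h$ with root $\rho_u$.
For each pair of distinct terminals $u,v$, join a leaf of the tree of $u$ to a leaf of the tree of $v$ by a path of length $\lambda-2h$, using each leaf at most once.
Any two roots are at distance exactly $\lambda$ within the core.
\item \textbf{Legs.} Join each terminal $u$ to $\rho_u$ by a path $u=u^0,u^1,\dots,u^\ell=\rho_u$.
\item \textbf{Shortcuts.} For each terminal, assign distinct indices in $[\alpha,\alpha+5]$ to its links.
If the link $uv$ has index $a$ at $u$ and index $a'$ at $v$, join $u^a$ to $v^{a'}$ by a path of length $r-a-a'$.
\end{enumerate}
Each shortcut has length at least $\sigma:=r-2\alpha-10\ge (r-23)/2>5$.
The degree and size bounds follow from the description.

We verify (W1).
An edge of a leg changes the index by one.
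A whole shortcut changes it by at most five, which is less than its length.
So every terminal is at distance at least $\ell$ from every root.
Now consider a path between distinct terminals $u$ and $v$.
\begin{itemize}
\item If it uses an edge of the core, it crosses the core between two different roots. Its length is at least $2\ell+\lambda=D>r$.
\item If it uses at least two shortcuts, its length is at least
$2\alpha+2\sigma=2r-2\alpha-20\ge(3r-43)/2>r$,
because its first and last $\alpha$ edges lie on legs.
\item Otherwise it uses exactly one shortcut, which joins the legs of $u$ and $v$. Then $u$ and $v$ are linked, and the path has length $r$.
\end{itemize}
The last kind of path exists for every link, so (W1) holds.

For the diameter, we show that every vertex is within distance $\ell$ of some root.
This is clear on the legs, and it holds in the core because $h+1\le\ell$.
A shortcut from $u^a$ to $v^{a'}$ lies on a $\rho_u$--$\rho_v$ path of length
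\[
(\ell-a)+(r-a-a')+(\ell-a')=2\ell+r-2(a+a')\le 2\ell .
\]
Each of its vertices is therefore within distance $\ell$ of $\rho_u$ or $\rho_v$.
The diameter is thus at most $2\ell+\lambda=D$.
\end{proof}

\subsection{Correctness}

\begin{proposition}\label{prop:wiring}
For every $r$-wiring $W$, the graph $G=W\cup H$ has a valid plan from $S$ to $T$ of makespan at most $2$ if and only if $\phi$ is satisfiable.
In every such plan, the agent starting at $s_a$ ends at $t_a$.
\end{proposition}

\begin{proof}
A path of $G$ between terminals splits into edges of $H$ and paths of $W$ between distinct terminals.
By (W1), each path of the latter kind has length at least $r$, with equality only for a link.
Therefore:
\begin{equation}\label{eq:links}
\text{terminals in different components of $H$ are adjacent in $G^r$ exactly when they are linked.}
\end{equation}
In particular, $S$ and $T$ are $r$-connected.

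Suppose that every agent takes a path of length $2$ in $H$ from its start to its target.
There are no collisions, and $\Q_1$ consists of $p_1,\dots,p_m$ and one of $q_i,\bar q_i$ for each $i$.
These choices correspond to truth assignments.
By \eqref{eq:links}, the chosen literal vertices are connected in $G^r$, and the neighbors of $p_j$ in $G^r[\Q_1]$ are precisely the true literals of $c_j$.
So such a plan is valid if and only if its assignment satisfies $\phi$.

It remains to show that every valid plan of makespan at most $2$ has this form.
The sets $S$ and $T$ are disjoint and no edge joins them.
Hence, at time $1$, each agent occupies a vertex $w$ with neighbors in both $S$ and $T$.
If $w$ is a terminal, then $w\in M$, and both moves of the agent join different layers and so are edges of $H$.
If $w$ is not a terminal, then two unlinked terminals are within distance $2$ in $W$, which forces $r=1$.
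By (W2), all other agents are then in $M$, and $w$ is isolated in $G[\Q_1]$.
This contradicts validity.
\end{proof}

\paragraph{Part (a).}
Take the wiring of Proposition~\ref{prop:general}.
Adding $H$ does not increase distances, so $D(G)\le r+1\le D$.
Pad at a non-terminal until the diameter is exactly $D$, and apply Proposition~\ref{prop:wiring}.

\paragraph{Part (b).}
Let $D=n^{\lceil 2/\varepsilon\rceil}$ and $r=f(D)$.
If $r\ge 44$, take the wiring of Proposition~\ref{prop:cubic}.
Since $H$ has maximum degree $2$, the graph $G$ has maximum degree $3$.
Pad it to diameter $D$ at a leg vertex $u^1$, which has degree $2$, and apply Proposition~\ref{prop:wiring}.

If $2\le r\le 43$, we use the reduction of \citet[Section~4]{SO26}.
For each $r\ge2$, it turns $\phi$ into an instance of maximum degree $3$ with $O(rn)$ vertices that has a valid plan of makespan at most $2$ if and only if $\phi$ is satisfiable.
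That graph has a vertex of degree $2$ outside $S\cup T$, namely an inner vertex of the path of length $r+1$ in an occurrence gadget.
Its diameter is $O(n)$, which is less than $D$ for large $n$, so we can pad it there to diameter $D$.
No agent can reach a new vertex in one step.
Hence the valid plans of makespan at most $2$ are unchanged.

In both cases, the construction takes polynomial time and $|V|=O(nD)=O(D^{1+\varepsilon/2})$.
Thus $|V|^{1-\varepsilon}=O(D^{1-\varepsilon/2})$, which is less than $D$ for large $n$.
This proves Theorem~\ref{thm:two}.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

We may assume that $S$ and $T$ are $r$-connected, since otherwise there is no valid plan.

\subsection{Bounded makespan}

When $r$ is large, a few agents suffice to certify connectivity.
The first half of the following proof is the greedy argument of \citet{Duchet82}.

\begin{proposition}\label{prop:skeleton}
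A nonempty configuration $\Q$ is $r$-connected if and only if there is a nonempty $r$-connected set $K$ with $|K|\le 4|V|/r$ and $K\subseteq\Q\subseteq N_{G^r}[K]$.
\end{proposition}

\begin{proof}
Sufficiency is immediate.
For necessity, let $F=G^r[\Q]$, and start with $I=K=\{q\}$ for any $q\in\Q$.
As long as $I$ does not dominate $F$, some vertex $v$ is at distance exactly $2$ from $I$ in $F$.
Add $v$ to $I$, and add to $K$ both $v$ and a neighbor of $v$ that is adjacent to $I$.
Throughout, $I\subseteq K$ is independent in $F$, the graph $F[K]$ is connected, and $|K|\le 2|I|-1$.
At the end, $K$ dominates $F$.

The vertices of $I$ are pairwise farther than $r$ apart in $G$, so the balls of radius $\lfloor r/2\rfloor$ around them are disjoint.
Each ball has more than $r/2$ vertices, because $G$ is connected and $r\le|V|$.
Hence $|I|\le 2|V|/r$, and the bound on $|K|$ follows.
\end{proof}

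By adding waiting steps, it suffices to look for a plan of makespan exactly $\tau$.
Enumerate all sequences $K_1,\dots,K_{\tau-1}$ of nonempty $r$-connected sets of size at most $4|V|/r$.
There are at most $|V|^{4\tau|V|/r}$ such sequences.
For each of them, put $B_\theta=N_{G^r}[K_\theta]$ for $0<\theta<\tau$, together with $K_0=B_0=S$ and $K_\tau=B_\tau=T$.

Build a network with a node $(v,\theta)$ for each $\theta\in[0,\tau]$ and $v\in B_\theta$, and an arc from $(u,\theta-1)$ to $(v,\theta)$ whenever $v\in N_G[u]$.
Give every node capacity one, and give $(v,\theta)$ a lower bound of one if $v\in K_\theta$.
After splitting nodes into arcs, one can find an integral feasible flow from layer $0$ to layer $\tau$, or determine that none exists, in polynomial time \citep[Chapter~6]{Ahuja93}.

Such flows are exactly the motions from $S$ to $T$ without vertex collisions that satisfy $K_\theta\subseteq\Q_\theta\subseteq B_\theta$ for all $\theta$.
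Swaps can be removed without changing the configurations.
By Proposition~\ref{prop:skeleton}, every feasible flow therefore yields a valid plan, and every valid plan yields a feasible flow for some enumerated sequence.
This proves part (a).

\subsection{Arbitrary makespan}

Suppose that a configuration $\Q$ is not $r$-connected.
Split it into two nonempty parts at distance greater than $r$, and take a shortest path between the parts.
This path has at least $r$ inner vertices, and none of them is in $\Q$.
Hence $|\Q|\le|V|-r$.

If $|S|>|V|-r$, every configuration of $|S|$ agents is thus $r$-connected, and the algorithm of \citet{Yu13flow} finds an optimal plan.
Otherwise there are at most $|V|^{|V|-r}$ configurations.
One configuration can follow another exactly when a bijection between them sends each vertex into its closed neighborhood, and this is a bipartite matching problem.
Breadth-first search over the $r$-connected configurations then finds an optimal plan, if one exists, in time $|V|^{O(|V|-r+1)}$.
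This proves part (b).\qed

\section{Algorithmic Consequences}\label{sec:conseq}

We first make precise the sense in which the hard ranges are best possible.

\begin{corollary}
Let $g(x)=x^{o(1)}$.
Suppose that the decision version of \prb is \NP-hard on instances with $|V|-r\le g(|V|)$, or on instances with $\tau|V|/r\le g(|V|)$.
Then every problem in \NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.
\end{corollary}

\begin{proof}
A polynomial-time reduction produces a graph with $|V|\le N^{O(1)}$.
Theorem~\ref{thm:alg} solves the resulting instance in time $|V|^{O(g(|V|)+1)}\le 2^{N^{o(1)}}$.
\end{proof}

The dependence on $\tau$ in Theorem~\ref{thm:alg}(a) cannot be removed either.

\begin{corollary}
Unless $\PP=\NP$, there is no non-decreasing function $g$ such that a makespan-optimal plan for \prb can be computed in time $|V|^{g(|V|/r)}$.
\end{corollary}

\begin{proof}
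Theorem~\ref{thm:main} with $\varepsilon=1/2$ gives \NP-hard instances with $|V|/r\le 2$.
\end{proof}

Finally, the new ranges carry over to approximation and to labeled agents.

\begin{corollary}
Let $1\le\rho<3/2$.
Unless $\PP=\NP$, the makespan of \prb has no polynomial-time $\rho$-approximation under either restriction of Theorem~\ref{thm:two}.
\end{corollary}

\begin{proof}
Whenever a valid plan of makespan at most $2$ exists, such an algorithm would return one, because $2\rho<3$.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:two} also hold for \lab.
\end{corollary}

\begin{proof}
In both of our constructions, every valid plan within the makespan bound sends the agent at $s_a$ to $t_a$.
Prescribing these targets therefore does not change the answer.
For the instances with $2\le r\le 43$ in Theorem~\ref{thm:two}(b), suitable targets are given by \citet[Corollary~7]{SO26}, and padding has no effect as before.
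\end{proof}

\end{document}
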